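# Promises and Threats in Markov Games: what does it cost to learn the best commitment?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a leader that repeatedly plays an unknown turn-based general-sum Markov Game against a follower that knows the game and best responds. The known regret bound for this problem competes with a finite list of policies, typically the $M$ deterministic Markov ones. These policies cannot remember what the follower did, so they cannot reward or punish it accordingly. We ask what it costs to compete with every commitment, including randomized and history-dependent ones.

We show that the cost is the square of $M$. A leader that can show its coin flips to the follower has regret $M^2\,\mathrm{poly}(S,A,H)+\widetilde O(H^2S\sqrt{AK})$ over $K$ episodes, and the term $M^2$ is necessary. The bound involves no gap, reachability or precision parameter. Public coins are essential: without them, regret can be almost linear after doubly exponentially many episodes, even when $M=2$.

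## 1 INTRODUCTION

An agent that shares an environment with a self-interested opponent can influence it by committing to a policy. Ramponi and Restelli [2022] study how to learn such a commitment in a turn-based Markov Game. They observe that a best-responding opponent can keep part of the game out of sight. For a list of $M$ policies, their regret bound is the sum of a polynomial multiple of $\sqrt K$ and a start-up cost nearly linear in $M$.

Restricting attention to Markov policies can forfeit the whole benefit of commitment. The statement "if you help me now, I will treat you well later, and otherwise I will not" requires memory. Making it just attractive enough requires randomization. The resulting policies form a continuum on which the leader's value is discontinuous, so neither enumeration nor a fixed discretization applies. This leads to our question:

*"How much more does it cost to learn the best commitment of any kind than the best deterministic Markov one?"*

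We answer it up to polynomial factors.

1. We give an algorithm with start-up cost $M^2\,\mathrm{poly}(S,A,H)$ that competes with all commitments (Theorem 6.1). It never observes the follower's rewards.
2. We prove a lower bound $\Omega(\min\{K,M^2\})$ (Theorem 5.1).
3. We show that the intermediate policy classes are much harder to learn than the largest one (Proposition 5.2 and Theorem 5.3).

| Policies used and competed with | Worst-case start-up cost |
|---|---|
| Deterministic Markov | nearly linear in $M$, with a reachability factor [Ramponi and Restelli, 2022] |
| Stochastic Markov | unbounded, even for $M=2$ |
| History-dependent, no public coins | at least doubly exponential in $H$, even for $M=2$ |
| History-dependent, public coins | $M^2$, up to polynomial factors |

**Paper outline.** Section 2 reviews earlier work, and Sections 3 and 4 define the problem. Section 5 presents the lower bounds and Section 6 the algorithm. Complete proofs are in the appendices.

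**Remark 1.1.** *Our results concern the number of episodes. We do not claim that the algorithm is computationally efficient.*

## 2 RELATED WORKS

**Planning with commitment.** Our benchmark is the Stackelberg extensive-form correlated equilibrium. It can be computed efficiently in known perfect-information trees [Bošanský et al., 2017] and in known turn-based Markov Games [Zhang et al., 2023]. We borrow maximal punishment and the pivotal points of Pareto frontiers from this literature. Lemma B.1 adapts the structure found by Zhang et al. Without correlation, planning is NP-hard [Letchford and Conitzer, 2010].

**Learning from best responses.** In matrix games, best-response regions can be located by bisection [Letchford et al., 2009, Peng et al., 2019, Bacchiocchi et al., 2024]. These bounds depend on the bit precision of the payoffs or on the volume of the regions. Proposition 5.2 records the familiar obstruction behind this dependence. Zhao et al. [2023] show that an informed follower can make even cooperative learning exponentially hard.

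**Learning in dynamic games.** Other guarantees use control of both players [Bai et al., 2021], myopic followers [Zhong et al., 2021], or quantal responses [Chen et al., 2023]. Gan et al. [2023] compete with history-dependent commitments in a richer model with private information. They obtain $\widetilde O(K^{2/3})$ regret for both players using approximately incentive-compatible policies, which an exact best responder need not follow. We know of no earlier parameter-free $\sqrt K$ bound for our benchmark against a farsighted exact best responder with unknown rewards.

## 3 PRELIMINARIES

The states are divided into $H$ layers of at most $S$ states, and the first layer is $\{s_1\}$. Each state $s$ belongs to the leader or to the follower and has a nonempty set $\mathcal A(s)$ of at most $A$ actions. There are at most $N=SAH$ *pairs* $e=(s,a)$. A pair yields rewards in $[0,1]$, with mean $r_1(e)$ for the leader and $r_2(e)$ for the follower. The next state is drawn from $P(\cdot\mid e)$ in the next layer. The number of deterministic Markov leader policies is
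$$M=\prod_{s\text{ of the leader}}|\mathcal A(s)|.$$

**Promises and threats.** Let $V^+,Q^+$ be the follower's value functions when both players maximize its return. Let $V^-,Q^-$ be its value functions when it maximizes and the leader minimizes. Backward induction gives deterministic Markov leader policies attaining them: the *promise* $\kappa^\star$ and the *threat* $\sigma^\star$.

A *gate* is a pair whose state belongs to the follower and has at least two actions. The *cost* of a pair and the *budget* of a gate are
$$c(s,a)=V^+(s)-Q^+(s,a)\ge0,\qquad B(s,a)=Q^+(s,a)-\max_{a'\ne a}Q^-(s,a').$$
For other pairs, $B=+\infty$. Since $Q^-\le Q^+$, we have $c+B\ge0$.

## 4 PROBLEM STATEMENT

The leader knows the states, their owners, the action sets and $K$. It does not know $P,r_1,r_2$.

Before each episode it announces a *commitment*. At each step, a commitment draws a public signal from a finite set, after which the owner of the state acts. The laws of the signal and of the leader's action may depend on all states, signals and actions seen so far in the episode. Signals affect neither rewards nor transitions, and the follower sends none.

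The follower knows the game and maximizes its expected return in the episode. The leader observes the trajectory and its own rewards. Let $V^{\rm SE}$ be the supremum of the leader's value over all commitments and all best responses to them. The regret is
$$\mathbb E[\mathrm{Regret}(K)]=KV^{\rm SE}-\mathbb E[\text{total reward of the leader}].$$

A signal may recommend an action. We need a convention only for one kind of tie.

**Assumption 4.1.** *If a gate $e$ with $B(e)=0$ is recommended and playing it is optimal, the follower plays it.*

This is weaker than the usual convention that an indifferent follower obeys. It is also vacuous for almost every $r_2$, since $B(e)-r_2(e)$ does not depend on $r_2(e)$. Other ties may be broken arbitrarily, and differently in each episode.

## 5 HARDNESS OF LEARNING PROMISES AND THREATS

In this section rewards are Bernoulli and best responses are deterministic. The bounds hold even if the leader also observes the follower's rewards.

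Our first game lets the follower decide whether to enter, as in Ramponi and Restelli [2022], but it hides two policies. Layers $2,\dots,H$ contain $n$ *regular* states each. In layers $2,\dots,H-1$, these belong to the leader and have $A$ actions. Let $\kappa,\sigma$ each assign an action to every such state, and let $\gamma,b>0$.

- At $s_1$ the follower chooses *in* or *out*. Both lead to a uniform regular state. *In* pays the leader $1$, and *out* pays the follower $b$.
- From a regular state $s$, action $a$ leads to a uniform regular state with probability $1-2\gamma$. With probability $\gamma$ it leads to $z^+$ if $a=\kappa(s)$, and otherwise to $z^0$. With probability $\gamma$ it leads to $z^-$ if $a=\sigma(s)$, and otherwise to $z^0$.
- The states $z^+,z^0,z^-$ lead to their own copies in the next layer. In layer $H$ the follower receives mean reward $1/2$. There the leader has a second action at $z^+$, which raises this reward to $1$, and a second action at $z^-$, which lowers it to $0$.

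All other states have one action and all other rewards are zero. Thus $S=n+3$ and $M=4A^{n(H-2)}$.

**Intuition.** We choose $b$ so that the follower enters only if the promise and the threat are both right. An unsuccessful attempt does not reveal which one was wrong.

**Theorem 5.1 (Lower bound for all commitments).** *Let $n\ge1$, $A\ge2$, $H\ge3$ and $K\ge1$. Every algorithm has expected regret $\Omega(\min\{K,M^2\})$ in one of these games.*

The next two results show that restricting the leader can make learning harder.

**Proposition 5.2 (No memory).** *For every $K$ and every algorithm using stochastic Markov policies without signals, there is a game with $S=H=M=2$ and $A=3$ in which its expected regret against the best such policy is at least $K/2$.*

**Theorem 5.3 (No public coins).** *For infinitely many $H$ there are $S=O(H^5)$ and $K\ge2^{2^H}$ with the following property. For every algorithm using history-dependent, possibly stochastic, policies without signals, there is a game with $A=M=2$ in which its expected regret is at least*
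$$K^{1-O(1/H)},$$
*even against the best deterministic history-dependent policy.*

### 5.1 PROOF SKETCH OF THEOREM 5.3

A single threat at the last step lets the leader decide after which chance histories the follower works. Participation constraints turn this decision into a knapsack problem. We design one whose exact solutions encode doubly exponentially many points of a paraboloid. A tiny perturbation of the follower's rewards makes just one point acceptable, and the leader has to guess it. Appendix A proves all three bounds.

### 5.2 DISCUSSION

In the games of Theorem 5.1, $V^{\rm SE}=1$. Every Markov policy earns $0$, because it treats *in* and *out* alike. The stronger benchmark can therefore account for all of the leader's reward.

The other two constructions have $M=2$. Theorem 6.1 shows that memory and public coins together reduce their start-up cost to a polynomial.

## 6 OPTIMISTIC LEARNING OF PROMISES AND THREATS

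Put $\varepsilon=1/(2K)$, $\eta=\varepsilon/(S+3)$ and $\iota=\log(2SAHK)$.

**Plans.** Fix a set of $9N$ labels, which will serve as memory. A *move* is a pair together with a label. For a pair $e$ in layer $h$, let $\mathcal T_e$ be the tree of sequences of moves in consecutive layers $h+1,h+2,\dots$. Its root is the empty sequence $\emptyset$. A nonempty node $u$ has length $|u|$ and parent $u^-$, and inherits $c$, $B$ and gate status from its last pair.

A *plan after $e$* is a function $y:\mathcal T_e\to[0,1]$ satisfying
$$y(\emptyset)=1,\qquad\sum_{w\text{ a move at }s}y(uw)\le y(u)$$
for each node $u$ and each state $s$ of the next layer. A *full plan* is a plan after a dummy pair that leads to $s_1$.

A plan is executed together with a *candidate* $(\kappa,\sigma)$ consisting of two deterministic Markov policies. At node $u$ and state $s$, the leader publicly draws the move $w$ with probability $y(uw)/y(u)$. It plays the action if it owns $s$, and recommends it otherwise. With the remaining probability it announces a *release* and plays $\kappa$ from then on. If the follower refuses a recommendation, the leader plays $\sigma$ from then on.

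We use the following terms.

- The *continuation* after $v$, where $y(v)>0$, is $y|_v(u)=y(vu)/y(v)$.
- A full plan is *simple* if its continuation after $v$ depends only on the last move of $v$.
- An *$\eta$-plan* has $y(u)=0$ or $y(u)\ge\eta\,y(u^-)$ at every nonempty node.
- The *damped* plan is $y^\varepsilon(u)=(1-\varepsilon)^{|u|}y(u)$.

**Tests.** A *probe* at a gate is a finite lottery over continuation plans. Its outcome is announced after the follower has acted at the gate. Its answer is whether the follower obeyed.

Appendix B defines two tests, *screening* and *measurement*. Each uses at most $n_0=O(NSH^2\iota^2)$ adaptive probes, whatever the answers. A test either forbids the gate or returns linear constraints on the continuations after it.

**Optimism.** Given visit counts $n(e)$, the confidence set contains the models whose leader rewards, and whose transition rows in $\ell_1$, are within
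$$\mathrm{rad}(e)=C\sqrt{S\iota/\max\{1,n(e)\}}$$
of their empirical values. Here $C$ is a large absolute constant. Let $\widetilde J(x)$ be the largest value of $x^\varepsilon$ over these models, assuming obedience and counting no reward after a release.

**Algorithm 1.** Initially all $M^2$ candidates are active and have no constraints. Each candidate keeps its own test results. Repeat the following *round*.

1. Freeze the confidence set. Maximize $\widetilde J(x)$ over active candidates and simple $\eta$-plans $x$ satisfying that candidate's constraints. Initially no move is *open*.
2. In each episode, commit to $x^\varepsilon$ with the chosen candidate and one change: the first open move drawn is followed by the next probe of its test. Probes run unmodified. Record the answer if an open move is reached.
3. If the follower refuses a move $w$ before any open move is reached, act according to the status of its gate:
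   - *Not screened:* open $w$ with a screening test.
   - *Screened but not measured:* open $w$ with a measurement test, whose input is the continuation of $x$ after $w$.
   - *Measured:* discard the candidate.
4. End the round after an episode in which a test finishes, the candidate is discarded, or some count reaches $\max\{1,2n(e)\}$, where $n(e)$ is its frozen value. Store any finished test and drop the others.

The maximum in step 1 exists, because each admissible set is compact and contains immediate release.

### 6.1 REGRET GUARANTEES

**Theorem 6.1.** *Under Assumption 4.1, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(K)]=O\!\left(M^2S^5A^4H^7\iota^3+H^2S\sqrt{AK\iota}\right).$$
*In particular, its regret is at most $M^2\,\mathrm{poly}(S,A,H)+O(H^2S\sqrt{AK\iota})$.*

### 6.2 PROOF SKETCH OF THEOREM 6.1

With the correct candidate, incentive compatibility is a system of packing constraints: after each gate, expected future cost must not exceed the budget. There are three obstacles to learning it.

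First, a probe could cause the follower to refuse earlier, so that the probe is never reached. We therefore probe only moves that were already refused. There the follower was receiving its outside option, which no probe can take away.

Second, later refusals make the observed constraint nonlinear. We construct a linear function lying between the observed cost and the true cost (Lemma C.1).

Third, its coefficients are exponentially many and have unbounded range. Screening removes the very large ones. The others depend on polynomially many parameters and can be recovered from a few subset sums.

### 6.3 DISCUSSION ON THEOREM 6.1

The first term matches Theorem 5.1 up to polynomial factors, which we have not optimized. The second has the same polynomial dependence on $S,A,K$ as the bound of Ramponi and Restelli [2022]. It has an extra $\sqrt H$ because our transitions vary with the layer.

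No visitation probability appears. Testing is charged only in episodes that actually reach a test or a refusal.

## 7 CONCLUSIONS

**Contributions.** Competing with all commitments has a start-up cost quadratic in the number of deterministic Markov policies. The leader must guess one promise and one threat, and everything else can be learned at polynomial cost. Removing either memory or public coins destroys this guarantee.

**Future directions.** We leave open the optimal polynomial factors. We also do not know whether stochastic history-dependent policies without signals admit any uniform sublinear regret bound.

## A LOWER BOUNDS

### A.1 Proof of Theorem 5.1

Set
$$\gamma=\frac1{32nHK},\qquad G=\sum_{h=2}^{H-1}(1-2\gamma)^{h-2},\qquad b=\gamma G-\frac{\gamma}{16n}.$$
Under every policy, $G$ is the expected number of decisions at regular states.

Fix a commitment and condition on its first signal. Let $D_{\rm in}$ be the expected number of regular decisions that differ from $\kappa$ after *in*. Define $D_{\rm out}$ similarly, with $\sigma$ and *out*. The follower's two values satisfy
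$$V_{\rm in}\le\tfrac12+\tfrac\gamma2(G-D_{\rm in}),\qquad V_{\rm out}\ge b+\tfrac12-\tfrac\gamma2(G-D_{\rm out}).$$
Hence it enters only if $D_{\rm in}+D_{\rm out}\le1/(8n)$. Suppose the leader plays $\kappa$ and raises the reward after *in*, and plays $\sigma$ and lowers it after *out*. Then entering is strictly optimal, so $V^{\rm SE}=1$.

Define the episode's *guess* $(\hat\kappa,\hat\sigma)$ by taking a most likely action at each regular state after *in* and after *out*, in the game with $\gamma=0$. It depends only on the commitment and the first signal. Trajectory laws in the two games differ by at most $2\gamma H$ in total variation. If $\hat\kappa(s)\ne\kappa(s)$ for some $s$, then
$$D_{\rm in}\ge\frac1{2n}-2\gamma H>\frac1{8n}.$$
The same holds for $\sigma$. So the follower enters only when the guess is correct.

Draw $(\kappa,\sigma)$ uniformly from its $L=M^2/16\ge4$ possible values. Consider a reference interaction in which the follower always plays *out* and play stays in regular states. It is independent of $(\kappa,\sigma)$. Among its first $K'=\min\{K,\lfloor L/2\rfloor\}$ guesses, one is correct with probability at most $1/2$.

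The real interaction can be coupled to it until a guess is correct or a $z$-state is visited. The latter has probability at most $2\gamma HK\le1/16$. The average regret is therefore at least $7K'/16$. ∎

### A.2 Proof of Proposition 5.2

At $s_1$ the follower has actions $a_0,a_1,a_2$, with mean rewards $\theta,\ \theta/2+\gamma,\ 0$. Action $a_i$ leads to a leader state with probability $i/2$, and otherwise to a state without rewards. The leader's two actions pay the follower $1$ and $0$. The leader earns $1$ exactly when $a_1$ is played.

If the leader pays with probability $p$, the follower's values are $\theta$, $(\theta+p)/2+\gamma$ and $p$. Thus $a_1$ is uniquely optimal at $p=\theta$ and is suboptimal when $|p-\theta|>2\gamma$.

Fix the algorithm's random seed. Each episode has boundedly many possible observations, so every $p$ it can play lies in a set of size $C_0^K$ that is independent of $\theta$ and $\gamma$, where $C_0$ is an absolute constant. Take $\theta$ uniform on $[0,1]$ and $\gamma=C_0^{-K}/8$. With probability at least $1/2$, no point of the set is within $2\gamma$ of $\theta$, and the algorithm earns nothing. ∎

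### A.3 Proof of Theorem 5.3

**Construction.** For large $k$, take $n,J,f_0,\dots,f_J,\psi,\chi,\Theta$ from Lemma C.2. Put
$$m=k^4,\qquad\delta^{-1}=\Big(\sum_{i<n}16^i\Big)\sum_{t=1}^Jf_t,\qquad W=\delta f_0\in[\delta,1].$$
The follower's mean reward at each step is $1$ minus the charge given below, if any. Choosing *out* leads to a chain of single-action states.

1. At $s_1$ the follower chooses *in* or *out*. The charge for *out* is $W/4+\gamma d_0$.
2. After *in*, a uniform copy $j\in[m]$ is drawn. The follower chooses again, and the charge for *out* is $(W+\delta/(2m))/4$.
3. After *in*, chance draws an *item* $(i,t)$ with probability $\delta\,16^if_t$. To do so, it draws the bits of $i$ in successive layers, bit $q$ being $1$ with odds $16^{2^q}:1$. The state records only $j$ and the latest bit. It then draws $t$ with probability proportional to $f_t$.
4. At state $(j,t)$ the follower works or rests. Working has charge $1/4+\gamma d_{j,t}$ and pays the leader $1$, its only reward.
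5. At one common final state, the leader may punish, with charge $\rho\in[1/2,1]$.

Thus $A=M=2$, $H=\log_2n+4=\Theta(k)$ and $S=O(k^5)$.

A deterministic response defines words $x^j_t=\sum_i16^i$, where the sum is over the items $(i,t)$ worked in copy $j$. The probability of work in that copy, once entered, is $w_j=\delta\sum_tf_tx^j_t$. For a hidden $\theta\in\Theta^m$, choose $d_0,d_{j,t}$ so that
$$\frac\delta m\sum_{j,t}d_{j,t}f_tx_t^j-d_0=\sum_j\big(\chi(x^j)-2\theta_j\psi(x^j)+\theta_j^2\big)-\frac12\tag{1}$$
holds identically. This is possible because the right side is affine and every $f_t$ is positive. For small $\gamma$, all charges lie in $[0,1]$.

Both $w_j$ and $W$ are multiples of $\delta$. For small $\gamma$, every entered copy therefore has $w_j\le W$, whatever the policy. The leader's value is $W$ if the follower enters at $s_1$ and in every copy, with every $w_j=W$. Otherwise it is at most $W-\delta/m$.

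**Responses.** Fix a policy and first take $\gamma=0$. For each deterministic response, the follower's expected charge is affine in $\rho$, with slope equal to the probability of punishment. Excluding finitely many values of $\rho$, we obtain the following.

- There is no tie between working and resting.
- There is no tie in step 2. A tie would require zero punishment and $w_j=W+\delta/(2m)$, which is not a multiple of $\delta$.
- A tie at $s_1$ requires zero punishment. If $q$ copies are declined, it also requires $q\delta/(2m)$ to be a multiple of $\delta$. Hence $q=0$, and then every $w_j=W$.

Call the policy *tight* if there is a tie at $s_1$. Each $x^j$ then solves the equation of Lemma C.2. Call $(\psi(x^j))_j\in\Theta^m$ its *guess*.

For sufficiently small $\gamma>0$, all strict preferences persist for every $\theta$. For a tight policy, (1) equals $\sum_j(\psi(x^j)-\theta_j)^2-1/2$. The follower therefore enters exactly when the guess equals $\theta$. A policy that is not tight cannot have value $W$: if all copies are entered with $w_j=W$, it punishes with positive probability, and *out* is strictly better at $s_1$.

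For every $\theta$, some deterministic policy has value $W$. Choose solutions $x^j$ with $\psi(x^j)=\theta_j$, and punish exactly when the follower rests on one of their items.

**Information.** For a fixed seed, the algorithm can play only finitely many policies in $K$ episodes. By Fubini's theorem, some $\rho$ avoids all their excluded values for almost every seed. Fix this $\rho$.

Consider the reference interaction with $\gamma=0$ in which the follower declines all tight policies. It does not depend on $\theta$. For uniform $\theta$ and $K=|\Theta|^m/4$, it contains a correct guess with probability at most $1/4$.

As $\gamma\to0$, the reward laws converge. The probability that the description above applies to all policies available to the seed tends to one. So for small $\gamma$, with probability at least $1/2$, every policy played has value at most $W-\delta/m$. The average regret is at least $K\delta/(2m)$.

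Finally, $\log_2K=k^42^k-2$, whereas $\log(2m/\delta)=O(k^32^k)$ and $2^H=O(k^22^k)$. This proves both claims about $K$. ∎

## B PROOF OF THEOREM 6.1

Let $T$ be the largest size of a tree $\mathcal T_e$, so that $\log T=O(H\iota)$. Let $P_e(u)$ be the product of the transition probabilities from $e$ along $u$. Sums over nodes exclude $\emptyset$. Define
$$C_e(y)=\sum_uP_e(u)c(u)y(u).$$
For a full plan $x$, let $J(x)$ be the corresponding sum with $r_1$ in place of $c$. It is the leader's value under obedience, counting nothing after a release.

### B.1 A simple plan to compete with

**Lemma B.1.** *There is a simple $\eta$-plan $x^\circ$ with $J(x^\circ)\ge V^{\rm SE}-H^2\varepsilon$ whose support contains no transition of probability below $\eta$. Every continuation $y$ of $x^\circ$ after a gate $e$ satisfies $C_e(y)\le B(e)$.*

*Proof.* Define convex polygons in the cost–reward plane by backward induction:
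$$Y^\circ(e)=\sum_sP(s\mid e)Z(s),\qquad Y(e)=\{(p,q)\in Y^\circ(e):p\le B(e)\},$$
$$Z(s)=\mathrm{conv}\Big(\{0\}\cup\bigcup_{e\text{ at }s}\big[(c(e),r_1(e))+Y(e)\big]\Big).$$
In the last layer, $Y^\circ(e)=\{0\}$. Polygons may be degenerate, and $Y(e)$ may be empty.

Fix a commitment and a best response. We claim that at every history of positive probability ending in $s$, the expected remaining sum of $(c,r_1)$ lies in $Z(s)$. Condition further on the signal and on the pair $e=(s,a)$ played. By induction, the expected later sum $(p,q)$ lies in $Y^\circ(e)$. By telescoping, the follower's return is $Q^+(e)-p$. At a gate it could secure $Q^-(s,a')$ for any $a'\ne a$, so $p\le B(e)$. Averaging proves the claim. Hence some vertex of $Z(s_1)$ has second coordinate at least $V^{\rm SE}$.

Call a linear functional $\lambda$ *generic* if it has a unique maximizer on each nonempty polygon above. Denote these maximizers by $y^\circ_\lambda(e)$, $y_\lambda(e)$ and $z_\lambda(s)$. Every vertex maximizes some generic functional. Moreover:

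- $z_\lambda(s)$ is either $0$ or $(c(e),r_1(e))+y_\lambda(e)$ for some $e$ at $s$.
- $y^\circ_\lambda(e)=\sum_sP(s\mid e)z_\lambda(s)$.
- $y_\lambda(e)$ is either $y_\lambda^\circ(e)$ or an endpoint of $Y^\circ(e)\cap\{p=B(e)\}$.

Write each endpoint as a convex combination of at most three vertices of $Y^\circ(e)$. Choose a generic functional for each of these vertices, and one for the chosen vertex of $Z(s_1)$. Use these at most $6N+1$ functionals as labels, with two further labels for "first endpoint" and "second endpoint".

Start with the functional chosen for $s_1$. Holding $\lambda$ at $s$, release if $z_\lambda(s)=0$, and otherwise select the corresponding $e$. Label it $\lambda$ if $y_\lambda(e)=y_\lambda^\circ(e)$, and otherwise label it by its endpoint. After an endpoint label, draw the next functional with the weights of the convex combination.

This plan is simple. By backward induction, its continuation after each selected $e$ realizes $y_\lambda(e)\in Y(e)$. Its value is at least $V^{\rm SE}$.

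Finally, release after every transition of probability below $\eta$, and in place of every move of conditional probability below $\eta$. The plan remains simple, and continuation costs can only decrease. At most three moves have positive probability at each decision, so the added release probability is at most $(S+3)\eta=\varepsilon$ per step. The loss is at most $H^2\varepsilon$. ∎

### B.2 The follower's response

In Sections B.2 and B.3, plans are executed with $(\kappa^\star,\sigma^\star)$.

A release at $s$ is worth $V^+(s)$ to the follower. Refusing a gate $e$ is worth $Q^+(e)-B(e)$. By backward induction, playing $e$ and then best responding to $y$ is worth $Q^+(e)-F_e(y)$, where
$$F_e(y)=\sum_{|w|=1,\ y(w)>0}P_e(w)\,y(w)\Big[c(w)+\min\{F_w(y|_w),B(w)\}\Big]\ge0.\tag{2}$$
We call $F_e$ the *effective cost*. For a probe it is the mean of the effective costs of its plans, since the outcome is public. Recursion (2) remains valid when some continuations are replaced by probes.

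Call a number $z\ge0$ *large at $e$* if $z\ge B(e)$ and $(z,B(e))\ne(0,0)$. Any number above a large number is large. Best response and Assumption 4.1 give
$$\text{obedience}\ \Rightarrow\ F_e\le B(e),\qquad\text{refusal}\ \Rightarrow\ F_e\text{ is large}.\tag{3}$$

Replacing $c,B$ by the nonnegative quantities $\bar c=c+\min\{B,0\}$ and $\bar B=\max\{B,0\}$ does not change (2). Put $\alpha(u)=P_e(u)\bar c(u)$ and, at gates, $\beta(u)=P_e(u)\bar B(u)$. Unrolling (2) gives
$$F_e(y)=\min_D\Big[\sum_{u\text{ not strictly below }D}\alpha(u)y(u)+\sum_{u\in D}\beta(u)y(u)\Big].\tag{4}$$
Here $D$ ranges over sets of gate nodes, none an ancestor of another. Thus $F_e$ is monotone and positively homogeneous in $(y(u))_{u\ne\emptyset}$. In particular,
$$F_e(y^\varepsilon)\le(1-\varepsilon)F_e(y).\tag{5}$$

The *thin plan* $t_u$ gives weight $\eta^{|v|}$ to each prefix $v$ of $u$, and zero to all other nodes. So $t_\emptyset$ is immediate release. Define
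$$\phi(u)=F_e(t_u),\qquad g(u)=\frac{\phi(u)-\phi(u^-)}{\eta^{|u|}}.$$
Lemma C.1 shows that $0\le g\le\alpha$ and that every $\eta$-plan satisfies
$$F_e(y)\le\sum_ug(u)y(u)\le C_e(y).\tag{6}$$

### B.3 The two tests

Fix a gate $e$ and write $B=B(e)$. Put $\Gamma=2\eta^{-2H}$ and $\Lambda=H\Gamma T^2\eta^{-H}$. Mixing a probe with $t_\emptyset$ scales its cost by any desired factor in $[0,1]$.

**Lemma B.2 (Screening).** *With $O(NH\iota)$ probes, one can either forbid $e$ or restrict continuations after $e$ to a set $\mathcal U\cup\{\emptyset\}$, closed under prefixes, on which $\phi\le H\Gamma TB$. The plan $x^\circ$ satisfies the restriction.*

*Proof.* Probe $t_\emptyset$. A refusal implies $B<0$, so $x^\circ$ does not use $e$, and we forbid it. Otherwise $B\ge0$.

Maintain a set of banned pairs, initially empty. Let $\mathcal U$ consist of the nonempty nodes containing no banned pair. Stop if $\mathcal U$ is empty. For a nonempty set $W\subseteq\mathcal U$, we can form a probe with cost
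$$z(W)=\frac1{H\Gamma|W|}\sum_{u\in W}\phi(u).$$
If the probe for $\mathcal U$ is obeyed, stop. The bound on $\phi$ follows from (3).

Otherwise $z(\mathcal U)$ is large. Split the current set into two nearly equal halves and probe the first. Keep it if it is refused, and keep the second half if it is obeyed. By (3) and averaging, the set kept has large cost. After $O(\log T)$ probes we find a node with prefixes $u_0=\emptyset,u_1,\dots,u_k$ such that $\phi(u_k)/(k\Gamma)$ is large.

Next probe the costs $\phi(u_j)/(j\Gamma)$ for $1\le j<k$. Let $j$ be the first refused index, or $k$ if there is none. Then $\phi(u_{j-1})\le(j-1)\Gamma B$ and $\phi(u_j)/(j\Gamma)$ is large. Since $g\le\alpha$,
$$c(u_j)\ge\phi(u_j)-\phi(u_{j-1})\ge\Gamma B,\qquad c(u_j)>0.$$
Ban the last pair of $u_j$ and repeat. Each iteration bans a new pair, so there are at most $N$ iterations.

If a continuation $y$ of $x^\circ$ after $e$ used a banned pair at a node $u$, then $P_e(u)y(u)\ge\eta^{2H}$. This would give $C_e(y)\ge\eta^{2H}c(u)>B$, contrary to Lemma B.1. ∎

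**Lemma B.3 (Measurement).** *Suppose screening returned $\mathcal U$. Suppose we are given an $\eta$-plan $y$ supported on $\mathcal U\cup\{\emptyset\}$ with $F_e(y^\varepsilon)$ large. With $O(NSH^2\iota^2)$ probes, one can find a linear constraint satisfied by every continuation of $x^\circ$ after $e$. Every $\eta$-plan $y'$ supported on $\mathcal U\cup\{\emptyset\}$ that satisfies it has $F_e((y')^\varepsilon)<B$.*

*Proof.* By (6) and screening, $F_e(y)\le\Lambda B$. Since $F_e(y^\varepsilon)$ is large, this forces $B>0$. Measure all costs in units of $B$. By (5),
$$R:=F_e(y)\in[1/(1-\varepsilon),\Lambda].$$

*Measuring subset sums.* Take a probe with unknown cost $z\in[0,1]$ and mix it with $y$, giving $y$ weight $\lambda$. The mixture is obeyed below the threshold $\lambda_z=(1-z)/(R-z)$ and refused above it. Bisection approximates this threshold, however ties are broken. Applied to $t_\emptyset$, it approximates $\lambda_0=1/R$. We have
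$$z=\frac{1-\lambda_z/\lambda_0}{1-\lambda_z},\qquad\lambda_0\ge\frac1\Lambda,\qquad1-\lambda_z\ge\varepsilon.$$
Hence $O(\log(\Lambda/(\varepsilon\tau)))$ probes determine $z$ to accuracy $\tau$.

For $W\subseteq\mathcal U$, give weight $1/\Lambda$ to each $t_u$ with $u\in W$, and the remainder to $t_\emptyset$. This probe has cost at most $1$. Put $\xi=\varepsilon\eta^H/(8T)$. It follows that $O(H\iota)$ probes determine $\sum_{u\in W}\phi(u)$ to accuracy $\xi/8$.

*Counting the possibilities.* Treat $P,\bar c,\bar B$ as $d\le N(S+2)$ nonnegative variables. Consider all vectors $\phi\in[0,\Lambda]^{\mathcal U}$ that (4) can produce. Let $\Phi$ be the set of their roundings down to multiples of $\xi/(8T)$. The learner knows this set.

By (4), each $\phi(u)$ is a minimum of polynomials of degree at most $H+1$, and at most $2T$ such polynomials occur in total (see the proof of Lemma C.1). Comparing them with the grid points determines the rounded vector.

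We use Warren's theorem in the form given by Goldberg and Jerrum [1995]: $m\ge d$ real polynomials of degree at most $D$ in $d$ variables have at most $(8\mathrm eDm/d)^d$ sign patterns in $\{-,0,+\}^m$. It yields $\log|\Phi|=O(NSH\iota)$.

*Recovering $\phi$.* Suppose two vectors differ by more than $\xi$ in some coordinate. Their sums over a uniformly random subset then differ by more than $\xi/2$ with probability at least $1/2$, as one sees by toggling that coordinate. By a union bound, some $\lceil2\log_2|\Phi|\rceil+1$ subsets separate all such pairs in $\Phi$.

Measure these subset sums. Choose $\hat\phi\in\Phi$ whose sums are all within $\xi/4$ of the measurements. The rounding of the true $\phi$ qualifies, so $\|\hat\phi-\phi\|_\infty\le2\xi$. (Under an incorrect candidate, choose arbitrarily if no vector qualifies.)

Define $\hat g$ from $\hat\phi$ as $g$ is defined from $\phi$, with $\hat\phi(\emptyset)=0$. Then
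$$\sum_{u\in\mathcal U}|\hat g(u)-g(u)|\le4\xi T\eta^{-H}=\varepsilon/2.$$
Return the constraint
$$\sum_{u\in\mathcal U}\hat g(u)y'(u)\le1+\varepsilon/2.$$
The continuations of $x^\circ$ satisfy it by (6) and Lemma B.1. Conversely, for $y'$ as in the statement, (5) and (6) give $F_e((y')^\varepsilon)\le(1-\varepsilon)(1+\varepsilon)<1$. ∎

### B.4 Bounding the regret

**The correct candidate survives.** Consider a round using $(\kappa^\star,\sigma^\star)$. We claim that every move refused in step 3 has large effective cost under the unmodified plan $x^\varepsilon$.

Assume this holds for the moves already open. For each of them, the minimum in (2) equals its budget. Substituting a probe cannot increase that minimum. By monotonicity of (2), the substitutions cannot increase the effective cost of any move that is not open. A newly refused move has large modified cost by (3), so its unmodified cost is also large. This proves the claim by induction.

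Every measurement test for this candidate therefore receives a valid input. By Lemma B.3, step 3 never encounters a refusal at a measured gate. The candidate is never discarded, and $x^\circ$ always satisfies its constraints.

**Few episodes are spent on tests.** Call an episode *flagged* if it reaches an open move or triggers step 3. There are at most $9N^2$ moves, so a round has at most $9N^2(n_0+1)$ flagged episodes.

Each candidate, correct or not, completes at most $2N$ tests and is discarded at most once. At most $N(1+\log_2K)$ rounds end because of a visit count. There are thus $O(M^2N\iota)$ rounds and
$$O(M^2N^4SH^2\iota^3)\tag{7}$$
flagged episodes.

**Estimation error.** The rest is the optimistic argument of Jaksch et al. [2010]. Apply Hoeffding's inequality with a union bound over pairs, sample sizes and subsets of next states. With probability at least $1-1/K$, all confidence sets contain the true model. Episodes whose confidence set misses it contribute at most $H$ to the expected regret.

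In any other episode, damping costs at most $H^2\varepsilon$, so Lemma B.1 gives
$$\widetilde J(x)\ge J((x^\circ)^\varepsilon)\ge V^{\rm SE}-2H^2\varepsilon.$$
The value-to-go of $x^\varepsilon$ in the optimistic model lies in $[0,H]$. Telescope it along the real trajectory until the first release, open move or refusal.

Each earlier step at a pair $e$ contributes expected error at most $2(H+1)\,\mathrm{rad}(e)$. A release contributes nothing, since its planned value is zero and rewards are nonnegative. An open move or refusal contributes at most $H$. Conditionally on the past, the episode's expected regret is therefore at most
$$2H^2\varepsilon+H\Pr(\text{flagged})+4H\,\mathbb E\sum_{h=1}^H\mathrm{rad}(e_h).$$

At the $j$-th visit to $e$, the frozen count satisfies $\max\{1,n(e)\}\ge j/2$. By Cauchy–Schwarz, the radii over all episodes sum to
$$O\big(\sqrt{S\iota}\,\sqrt{NHK}\big)=O\big(HS\sqrt{AK\iota}\big).$$
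Together with (7), this proves the first bound.

For the second, put $X=M^2S^5A^4H^7$. If $K\ge X^4$, then $X\iota^3=O(\sqrt K)$. Otherwise $\iota=O(\log2X)$, which is polynomial in $S,A,H$ because $\log M\le SH\log A$. ∎

## C AUXILIARY LEMMAS

**Lemma C.1.** *In the notation of Section B.2, $0\le g\le\alpha$, and (6) holds for every $\eta$-plan.*

*Proof.* Along a branch $u_1,\dots,u_k$, put
$$L_j=\sum_{i\le j}\alpha(u_i)\eta^i,\qquad G_k=\min_{i<k,\ u_i\text{ a gate}}\big(L_i+\beta(u_i)\eta^i\big),$$
where an empty minimum is $+\infty$. By (4),
$$\phi(u_k)=\min\{L_k,G_k\},\qquad\phi(u_{k-1})=\min\{L_{k-1},G_k\}.$$
This gives $0\le g\le\alpha$. Since $\bar c\le c$, the upper bound in (6) follows.

Call $u_k$ *clipped* if $\phi(u_k)<L_k$. Consider each clipped node $u_k$ in the support of $y$ that has no clipped proper prefix. Choose a gate $u_i$ attaining $G_k$ and *mark* it. Since $\phi(u_i)=L_i$,
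$$\sum_{j=i+1}^kg(u_j)\eta^j=\beta(u_i)\eta^i.$$
Because $y$ is an $\eta$-plan, $y(u_j)\ge\eta^{j-i}y(u_i)$ for $i<j\le k$. Hence
$$\sum_{u\text{ strictly below }u_i}g(u)y(u)\ge\beta(u_i)y(u_i).\tag{8}$$

Let $D$ consist of the marked nodes with no marked proper prefix. A supported node that is not strictly below $D$ has no clipped prefix, including itself, so $g=\alpha$ there. Using this $D$ in (4) and applying (8) proves the lower bound. ∎

For the next lemma, a *word* is an integer $\sum_{i<n}z_i16^i$ with all $z_i\in\{0,1\}$. The proof uses word-parallel circuit simulation, an idea found in Brodnik et al. [1997].

**Lemma C.2.** *For every large $k$ there are a power of two $n$ of order $k^22^k$, a number $J=O(k)$, positive integers $f_0,\dots,f_J\le2^{O(kn)}$, and affine functions $\psi,\chi$ on $\mathbb R^J$ with the following property. On the tuples of words satisfying*
$$\sum_{t=1}^Jf_tx_t=f_0,$$
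*we have $\chi=\psi^2$, and the values of $\psi$ form a set $\Theta$ of $2^{2^k}$ integers.*

*Proof.* Let $\mathbf1$ be the word whose digits are all $1$. We express three operations by linear equations with auxiliary word unknowns. No carries occur in the first two.

- *Masking.* For a fixed word $\mu$, the relation $y=x\wedge\mu$ is expressed by $x=y+y_1$, $y+y_2=\mu$ and $y_1+y_3=\mathbf1-\mu$.
- *NAND.* The digitwise relation $y=\mathrm{NAND}(u,v)$ is expressed by $u+v+2y=2\cdot\mathbf1+y_1$.
- *Permuting digits.* Every permutation of $n$ positions is a product of $2\log_2n-1$ stages, each moving every position by $0$ or $\pm2^q$ for a single $q$ [Beneš, 1965]. A stage needs three masks, giving words $x_0,x_+,x_-$, and the equation $Qy=Qx_0+Q^2x_++x_-$ with $Q=16^{2^q}$.

Put $\ell=2^k$. Integers with $O(\ell)$ bits can be multiplied by Boolean circuits of size $O(\ell\log\ell\log\log\ell)$ [Schönhage and Strassen, 1971]. Take such a circuit mapping $z_0,\dots,z_{\ell-1}$ to the bits of $(\sum_iz_i16^i)^2$. At a constant-factor cost, it uses only NAND gates and constant-one nodes, has fan-out at most two, and has distinct output nodes. Place its nodes among the $n$ digit positions, with the inputs first.

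The bipartite multigraph of wires has maximum degree two, so it splits into two matchings, each covering every NAND gate. Extend these to permutations of the positions. A word $y$ describes a correct evaluation exactly when it is $1$ at the constant positions and agrees, at the gate positions, with the NAND of its two permuted copies.

Let $\psi$ be $y$ masked to the inputs. For $b=0,\dots,3$, a permutation and a mask produce the word $o_b$ whose $i$-th digit is output bit $4i+b$. Put $\chi=\sum_b2^bo_b$. Then $\chi=\psi^2$ on every solution, and all $2^\ell$ inputs occur.

This system has $O(k)$ unknowns and equations, with integer coefficients of size $2^{O(n)}$. Choose an integer $R=2^{O(n)}$ larger in absolute value than every coefficient and every possible residual. Multiply the $q$-th equation by $R^q$ and add the equations.

The resulting equation has the same solutions, since otherwise the first nonzero residual would be divisible by $R$. For the same reason, every unknown has a nonzero coefficient. Substituting $\mathbf1-x_t$ for $x_t$ where necessary makes all coefficients positive and keeps $\psi,\chi$ affine. The right side $f_0$ is positive because there is more than one solution. ∎
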